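# Almost-everywhere exact formulae for the $S$-derivative of the solution mapping of nonsmooth parametric vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a theorem of Rademacher–Mignot type for the Pareto solution mapping of a finite-dimensional vector equilibrium problem with $m$ criteria. The constraint sets are compact, convex and Lipschitz in the parameter. The bifunction is continuous, cone-convex in its last argument, Lipschitz in that argument and in the parameter, and monotone up to a quadratic term. No differentiability, uniqueness or error bound is assumed.

For almost every parameter and linear perturbation, the weak solution set splits into rectifiable strata of dimensions $0,\dots,m-1$. At almost every point of each stratum below the top one, the solution mapping is semidifferentiable, and its $S$-derivative in a nonzero direction is a translate of the Pareto set of the linearized problem. At almost every point of the top stratum, the derivative in a nonzero direction is an affine subspace given by a linear equation. On that stratum, differentiation in the parameter uses an additional joint convexity hypothesis, and an example shows that it cannot be dropped.

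**MSC:** 49K40; 49J52; 90C29; 90C31

**Keywords:** Parametric vector equilibrium problems; Solution mapping; $S$-derivative; Semidifferentiability; Mignot's theorem; Rectifiability

## 1 Introduction

Sensitivity analysis asks how fast, and in which directions, the solutions of a problem move when its data change. With several criteria the solutions form a set, often with edges and corners, so the answer has to be a derivative of a set-valued mapping.

Tanino [1] studied such derivatives in vector optimization. Shi [2] introduced the $TP$-derivative, called the $S$-derivative in [3]. For vector equilibrium problems, Li and Li [4] treated the weak solution mapping through a gap function and Robinson metric regularity. Deng and Zhao [5] turned to Pareto solutions and gave inner and outer estimates of the $S$-derivative in terms of a linearized problem. They assume differentiable data, Robinson metric regularity and the condition $D^SK(\bar p,\bar y)(0)=\{0\}$, which forces the constraint set $K(\bar p)$ to be a single point. The exact formulae for efficient solution mappings in [6] and in the recent paper [7] rest on an injectivity condition and on an error bound, respectively.

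With one criterion, such hypotheses are unnecessary at almost every linear perturbation: by Mignot's theorem [8], a monotone solution mapping is differentiable almost everywhere. Generic results that apply to several criteria, such as [9–11], concern smooth or semialgebraic data. We know of no counterpart of Mignot's theorem for Pareto solution sets.

Applying that theorem to each weighted scalar problem does not give one, for three reasons. First, almost all solutions may come from a null set of weights, as the efficient edges of a polytope do. Second, the derivative at a corner depends on all of its weights, including exceptional ones. Third, when the data are only Lipschitz in the parameter, the weighted solutions may be nowhere differentiable in it.

This paper proves such a counterpart under the Lipschitz, convexity and hypomonotonicity assumptions (H1)–(H3) of Sect. 2. Let $E_k$ be the set of solutions whose weights form a set of dimension $m-1-k$. For almost every parameter and linear perturbation, Theorem 5.1 gives the following.

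- Each $E_k$ is countably $k$-rectifiable.
- For $k\le m-2$, first-order linearization gives the exact derivative at $\mathcal H^k$-almost every point of $E_k$. The parameter acts on the solution set by an infinitesimal translation.
- At $\mathcal H^{m-1}$-almost every point of $E_{m-1}$, the derivative is an affine subspace given by a second-order formula. This holds for the linear perturbation, and also for the parameter under a joint convexity hypothesis (H4).

If each weighted problem has a unique solution, these points are dense in the solution set.

We use several known ideas. Parametrizing a monotone graph by its resolvent and then differentiating comes from [8, 12]. Rectifiability of the singular sets of one monotone operator is proved in [13], and our subspace $U$ is the $\mathcal U$-space of [14]. The inner estimate uses strict efficiency, as [6] does. The gap between the estimates is closed by the theorem of Ewald, Larman and Rogers [15] and Zalgaller [16] on shadow boundaries. Our finiteness statement for the measure of the solution set has antecedents for shadow boundaries in [17, 18].

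Section 2 gives the hypotheses and tools. Section 3 proves first-order estimates for Lipschitz data, and Sect. 4 differentiates the scalarized variational system. Section 5 contains the main theorem, two consequences and examples.

## 2 Preliminaries

Let $P$, $X=\mathbb R^n$ and $Y=\mathbb R^m$ be Euclidean spaces. Let $C\subset Y$ be a closed convex pointed cone, and let $e\in\operatorname{int}C$. We write $y\le_Cy'$ if $y'-y\in C$. The set of weights

$$\Delta=\{\lambda\in Y\mid\langle\lambda,e\rangle=1,\ \langle\lambda,c\rangle\ge0\ \ \forall c\in C\}$$

is compact and convex, of dimension $m-1$. Let $\mathcal A$ be the space of linear maps $X\to Y$, and put $(e\otimes a)x=\langle a,x\rangle e$.

We write $\mathcal H^k$ for Hausdorff measure. A set is *countably $k$-rectifiable* if, up to an $\mathcal H^k$-null set, it is covered by countably many Lipschitz images of subsets of $\mathbb R^k$.

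**Definition 2.1** ([2, 19]) Let $F$ be a set-valued mapping and $x\in F(\theta)$.

(i) A vector $u$ belongs to $D^SF(\theta,x)(\eta)$ iff there are $\tau_j\ge0$, $\theta_j\to\theta$ and $x_j\in F(\theta_j)$ with $\tau_j(\theta_j-\theta,x_j-x)\to(\eta,u)$.

(ii) $F$ is *semidifferentiable* at $(\theta,x)$ iff for each $\eta$ there is a nonempty set to which $(F(\theta+t_j\eta_j)-x)/t_j$ converges, in the Painlevé–Kuratowski sense, whenever $t_j\downarrow0$ and $\eta_j\to\eta$.

If $\eta\ne0$, then $\tau_j\to\infty$ in (i), so the limit in (ii) equals $D^SF(\theta,x)(\eta)$.

Let $\Omega\subset P$ be open and convex, and let $X_0\subset X$ be an open ball. The following hypotheses hold throughout.

**(H1)** The sets $K(p)\subset X_0$, $p\in\Omega$, are nonempty, compact and convex, and $K$ is $\ell$-Lipschitz for the Hausdorff distance.

**(H2)** The map $f:\Omega\times X_0\times X_0\to Y$ is continuous and $f(p,x,x)=0$. Moreover, $f(p,x,y)$ is $C$-convex in $y$ and $\ell$-Lipschitz in $(p,y)$.

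**(H3)** $f(p,x,y)+f(p,y,x)\le_C\frac12|x-y|^2e$.

The constant $\frac12$ is no restriction, since $e$ can be enlarged. These hypotheses cover nonsmooth convex vector optimization, where $f=h(p,y)-h(p,x)$. They also cover vector variational inequalities, where $f=F(p,x)(y-x)$, with $F$ bounded and Lipschitz but not necessarily monotone.

The next hypothesis is used only where it is named.

**(H4)** The graph of $K$ is convex, and $f(p,x,y)=\varphi((p,x),(p,y))$, where $\varphi:(\Omega\times X_0)^2\to Y$ is $C$-convex in its second argument and $\varphi(z,z')+\varphi(z',z)\le_C\frac12|z-z'|^2e$.

For instance, one can take $\varphi(z,z')=h(z')-h(z)$ if $h$ is jointly $C$-convex, $\varphi(z,z')=F(z)(x'-x)$ if $F$ is Lipschitz, and $\varphi(z,z')=f(x,x')$ if $f$ does not depend on $p$.

For $(p,A)\in\Omega\times\mathcal A$ we consider the problem of finding $x\in K(p)$ such that

$$f_A(p,x,y):=f(p,x,y)+A(y-x)\notin-C\setminus\{0\},\qquad\forall y\in K(p).\tag{1}$$

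Its solution set is $E(p,A)$. Replacing $C\setminus\{0\}$ by $\operatorname{int}C$ gives the weak solution set $E^w(p,A)$.

For $x\in K(p)$ put

$$T_{p,\lambda}(x)=\{v\mid\langle v,y-x\rangle\le\langle\lambda,f(p,x,y)\rangle\ \ \forall y\in K(p)\},$$

$$\Lambda(p,A,x)=\{\lambda\in\Delta\mid-A^{\top}\lambda\in T_{p,\lambda}(x)\}.$$

The graph of $T$ is closed jointly in all variables, and $\Lambda(p,A,x)$ is compact and convex. By separation, $x\in E^w(p,A)$ iff $\Lambda(p,A,x)\neq\emptyset$. If $\Lambda(p,A,x)$ meets $\operatorname{ri}\Delta$, then $x\in E(p,A)$. The *strata*

$$E_k(p,A)=\{x\in E^w(p,A)\mid\dim\Lambda(p,A,x)=m-1-k\},\qquad k=0,\dots,m-1,$$

partition $E^w(p,A)$.

A map $\phi$ is *calm* at $z$ if $|\phi(z')-\phi(z)|=O(|z'-z|)$. We use five known results.

**(T1)** (Fan [20]) Let $D$ be nonempty, compact and convex. If $\phi:D\times D\to\mathbb R$ is continuous, convex in its second argument and zero on the diagonal, then $\phi(z,\cdot)\ge0$ for some $z\in D$.

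**(T2)** (Stepanov [21, 3.1.8–3.1.9]) A continuous map on an open subset of a Euclidean space is differentiable at almost every point at which it is calm. The set where it is calm is a countable union of sets on which it is Lipschitz.

**(T3)** (Mignot [8]) A monotone map on an open subset of a Euclidean space is differentiable almost everywhere.

**(T4)** (Coarea [21, 2.10.25, 3.2.3, 3.2.11]) Let $\pi:\mathbb R^{d+k}\to\mathbb R^d$ be locally Lipschitz, and let $\mathcal Z\subset\mathbb R^{d+k}$ be null. Almost every fibre of $\pi$ has locally finite $\mathcal H^k$-measure. Moreover, $\mathcal H^k$-almost every point of such a fibre lies outside $\mathcal Z$ and is a point at which $\pi$ has a surjective derivative.

**(T5)** ([15, 16]; see [22, Sect. 2.3]) Let $D\subset\mathbb R^d$ be a convex body and $1\le r<d$. For almost every $r$-dimensional subspace $W$, each translate of $W$ lying in a supporting hyperplane of $D$ meets $D$ in at most one point.

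**Proposition 2.1** *There is $c>0$ such that $v\in T_{p,\lambda}(x)$ and $v'\in T_{p',\lambda'}(x')$ imply*

$$\langle v-v',x-x'\rangle\ge-\tfrac12|x-x'|^2-\ell|\lambda-\lambda'||x-x'|-c(1+|v|+|v'|)|p-p'|.\tag{2}$$

*For each $(p,\lambda,w)\in\Omega\times\Delta\times X$ there is a unique $x=J(p,\lambda,w)$ with $w-x\in T_{p,\lambda}(x)$. The map $J$ is continuous, and it is Lipschitz in $(\lambda,w)$ uniformly in $p$.*

*Proof* Test $v$ at a point of $K(p)$ within $\ell|p-p'|$ of $x'$, and test $v'$ at a point of $K(p')$ within $\ell|p-p'|$ of $x$. Up to an error of the form of the last term of (2), this gives

$$\langle v,x'-x\rangle\le\langle\lambda,f(p,x,x')\rangle,\qquad\langle v',x-x'\rangle\le\langle\lambda',f(p,x',x)\rangle.$$

Add these inequalities, and use (H3) and $|f(p,x',x)|\le\ell|x-x'|$. This proves (2).

Existence of $J$ follows from (T1) applied to $\langle\lambda,f(p,x,y)\rangle+\langle x-w,y-x\rangle$. The remaining claims follow from (2) with $v=w-x$ and $v'=w'-x'$. $\square$

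We extend $J$ to all $\lambda\in\operatorname{aff}\Delta$ by projecting $\lambda$ onto $\Delta$.

Next we define the first-order data at $(p,x)\in\operatorname{gph}K$. Let $\mathcal K$ be the tangent cone to $K(p)$ at $x$, and put

$$g(u)=\lim_{t\downarrow0}\frac{f(p,x,x+tu)}t,\qquad U=\{u\mid\pm u\in\mathcal K,\ g(-u)=-g(u)\}.$$

The map $g$ is Lipschitz and $C$-sublinear. Since $C$ is pointed, $U$ is a subspace on which $g$ is linear. Let $G=g\circ\operatorname{pr}_U\in\mathcal A$, where $\operatorname{pr}_U$ is the orthogonal projection. Set

$$M_k(p)=\{x\in K(p)\mid\dim U=k\},\qquad N=\{(\lambda,v)\mid\lambda\in\Delta,\ v\in T_{p,\lambda}(x)\}.$$

By convexity, $v\in T_{p,\lambda}(x)$ iff $\langle v,u\rangle\le\langle\lambda,g(u)\rangle$ for all $u\in\mathcal K$. Hence $T_{p,\lambda}(x)$ is nonempty, and its support function equals $\langle\lambda,g\rangle$ on $\mathcal K$ and $+\infty$ elsewhere.

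**Proposition 2.2** *The set $N$ is convex, and*

$$\operatorname{aff}N=\{(\lambda,v)\mid\langle\lambda,e\rangle=1,\ v-G^{\top}\lambda\in U^\perp\}.\tag{3}$$

*Proof* The closed convex cone

$$\mathcal E=\{(u,y)\mid u\in\mathcal K,\ g(u)\le_Cy\}$$

has lineality space $\{(u,Gu)\mid u\in U\}$. Therefore the convex cone

$$\widehat N=\{(\lambda,v)\mid\langle v,u\rangle\le\langle\lambda,y\rangle\ \ \forall(u,y)\in\mathcal E\}$$

spans $\{(\lambda,v)\mid v-G^{\top}\lambda\in U^\perp\}$. The set $N$ is the section of $\widehat N$ by the hyperplane $\langle\lambda,e\rangle=1$. Since $\langle\lambda,e\rangle$ is nonnegative and not identically zero on $\widehat N$, this hyperplane meets $\operatorname{ri}\widehat N$. This gives (3). $\square$

The map $g$ and the relation $u\in\mathcal K$ are defined by limits of continuous functions, so they are Borel in $(p,x,u)$. For $\lambda\in\operatorname{ri}\Delta$, the subspace parallel to $T_{p,\lambda}(x)$ is $U^\perp$. Since $T$ has closed graph, $U$ and $G$ are Borel functions of $(p,x)$.

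The *linearized problem* at $(p,A,x)$ is

$$\min\nolimits_C\ \Gamma(u):=g(u)+Au\quad\text{subject to }u\in\mathcal K.\tag{4}$$

Let $\Sigma$ and $\Sigma^w$ be its sets of Pareto and weak Pareto minimizers. Let $\Sigma^s$ be the set of $\bar u\in\mathcal K$ such that $u\in\mathcal K$ and $\Gamma(u)\le_C\Gamma(\bar u)$ imply $u=\bar u$. Then $\Sigma^s\subset\Sigma\subset\Sigma^w$. By separation and homogeneity, a vector $u\in\mathcal K$ lies in $\Sigma^w$ iff $\langle\lambda,\Gamma(u)\rangle=0$ for some $\lambda\in\Lambda(p,A,x)$.

## 3 First-order estimates of the $S$-derivative for Lipschitz data

We first show that, at almost every point of each $M_k(p)$, a change of the parameter translates the problem to first order.

**Definition 3.1** A linear map $L:P\to X$ is a *velocity* at $(p,x)\in\operatorname{gph}K$ iff the following holds. Whenever $t_j\downarrow0$, $(q_j,u_j,\lambda_j,v_j)\to(q,u,\lambda,v)$ and

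$$v_j\in T_{p+t_jq_j,\lambda_j}(x+t_ju_j),$$

the vector $u-Lq$ lies in $\mathcal K$ and minimizes $\langle\lambda,g(\cdot)\rangle-\langle v,\cdot\rangle$ over $\mathcal K$.

**Theorem 3.1** *Every $M_k(p)$ is countably $k$-rectifiable. There is a Borel set $\mathcal N\subset\operatorname{gph}K$, outside which a velocity exists, such that*

$$\mathcal H^k\{x\in M_k(p)\mid(p,x)\in\mathcal N\}=0$$

*for all $k$ and almost every $p$.*

*Proof* **Step 1: solutions on slices.** Let $I\subset\{1,\dots,n\}$ have $k$ elements, and let $I'$ be its complement. The set

$$O_I=\{(p,s)\mid s\in\operatorname{int}\{y_I\mid y\in K(p)\}\}$$

is open in $\Omega\times\mathbb R^I$ by (H1). Fix $(\lambda,b)\in\Delta\times\mathbb R^{I'}$. For $(p,s)\in O_I$ consider the system

$$x_I=s,\qquad(x+v)_{I'}=b,\qquad v\in T_{p,\lambda}(x).\tag{5}$$

Apply (T1) on the slice $\{y\in K(p)\mid y_I=s\}$ to

$$\langle\lambda,f(p,x,y)\rangle+\langle x_{I'}-b,y_{I'}-x_{I'}\rangle.$$

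For the resulting $x$, minimize this function over $y\in K(p)$ with $y_I$ prescribed. The minimum is convex in $y_I$, so it has a subgradient $v_I$ at the interior point $s$. Together with $v_{I'}=b-x_{I'}$, this solves (5).

By (2), the point $x$ in (5) is unique. Denote it by $\xi_{\lambda,b}(p,s)$. The vectors $v$ in (5) are locally bounded on $O_I$, since $\langle v_I,y_I-s\rangle$ is bounded above while $y_I-s$ covers a ball about $0$. Closedness of the graph of $T$ now shows that $\xi_{\lambda,b}$ is continuous.

Let $(\lambda,b)$ range over a countable dense set $\mathcal D_I\subset\Delta\times\mathbb R^{I'}$. By (T2) and the Lebesgue density theorem, there is a Borel null set $Z_I\subset O_I$ outside which two statements hold:

- each of these maps is differentiable wherever it is calm;
- any two of them that are differentiable and equal at a point have the same derivative there.

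**Step 2: calmness.** Let $x\in M_k(p)$. Call $I$ *adapted* if $u\mapsto u_I$ maps $U$ bijectively onto $\mathbb R^I$. Such an $I$ exists. Since $U\subset\mathcal K$, we then have $(p,x_I)\in O_I$. Also, $\nu\mapsto\nu_{I'}$ maps $U^\perp$ bijectively onto $\mathbb R^{I'}$.

By (3), the map $(\lambda,v)\mapsto(\lambda,(x+v)_{I'})$ is an affine bijection from $\operatorname{aff}N$ onto $\operatorname{aff}\Delta\times\mathbb R^{I'}$. Call $(\lambda,v)\in\operatorname{ri}N$ a *test pair* if its image $(\lambda,b)$ lies in $\mathcal D_I$. Test pairs are dense in $N$, and each satisfies $\xi_{\lambda,b}(p,x_I)=x$.

For a test pair there is $\delta>0$ such that $v+\nu\in T_{p,\lambda}(x)$ whenever $\nu\in U^\perp$ and $|\nu_{I'}|\le\delta$. Let $(x',v')$ solve (5) at a nearby point $(p',s')$, and put $d=x'-x$. Then $(v-v')_{I'}=d_{I'}$. Choose such a $\nu$ with $\langle\nu_{I'},d_{I'}\rangle=\delta|d_{I'}|$, and apply (2) to $v+\nu$ and $v'$. Since $v'$ is locally bounded, we obtain

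$$\delta|d_{I'}|=O(|s'-x_I|+|p'-p|).$$

Thus $\xi_{\lambda,b}$ is calm at $(p,x_I)$. By (T2), $M_k(p)$ is covered by countably many Lipschitz graphs over subsets of the spaces $\mathbb R^I$.

Let $\mathcal N$ consist of the $(p,x)$ such that $(p,x_I)\in Z_I$ for some adapted $I$. For almost every $p$, the sections of all the $Z_I$ are null. The same Lipschitz graphs then give the stated measure property of $\mathcal N$.

**Step 3: the velocity.** Let $(p,x)\notin\mathcal N$ and let $I$ be adapted. The maps associated with all test pairs have one common derivative at $(p,x_I)$. Write it as $(q,\sigma)\mapsto Lq+L'\sigma$.

We claim that $L'\sigma\in U$. Fix a test pair $(\lambda,v)$, and let $(x_t,v_t)$ solve (5) at $(p,x_I+t\sigma)$. As $t\downarrow0$, each cluster point of $v_t$ lies in $T_{p,\lambda}(x)$ and has $I'$-part $v_{I'}$, so it equals $v$. Apply (2) to $v+\nu$ and $v_t$, divide by $t$, and let $t\downarrow0$. This gives $\langle\nu,L'\sigma\rangle\le0$ for all small $\nu\in U^\perp$, which proves the claim.

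Now take sequences as in Definition 3.1, and put $p_j=p+t_jq_j$ and $x_j=x+t_ju_j$. Then $(\lambda,v)\in N$. For a test pair $(\lambda',v')$, let $(x_j',v_j')$ solve the corresponding system (5) at $(p_j,(x_j)_I)$. We have

$$(x_j-x_j')_I=0,\qquad(v_j')_{I'}\to v'_{I'},\qquad\frac{x_j-x_j'}{t_j}\to\hat u:=u-Lq-L'u_I.$$

Both $v_j$ and $v_j'$ belong to the same parameter $p_j$, so (2) gives

$$\langle v-v',\hat u\rangle\ge-\ell|\lambda-\lambda'||\hat u|.$$

By density this holds for all $(\lambda',v')\in N$.

Take $\lambda'=\lambda$. Then $v-v'\in U^\perp$, and hence $\langle v',u-Lq\rangle\le\langle v,u-Lq\rangle$ for all $v'\in T_{p,\lambda}(x)$. The formula for the support function gives $u-Lq\in\mathcal K$ and $\langle\lambda,g(u-Lq)\rangle=\langle v,u-Lq\rangle$. Since $\langle\lambda,g\rangle-\langle v,\cdot\rangle\ge0$ on $\mathcal K$, the map $L$ is a velocity. $\square$

**Theorem 3.2** *Let $L$ be a velocity at $(p,x)$. Let $t_j\downarrow0$, $q_j\to q$, $A_j\to A$ and $p_j=p+t_jq_j$. Then*

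$$Lq+\Sigma^s\subset\liminf_j\frac{E(p_j,A_j)-x}{t_j}\subset\limsup_j\frac{E^w(p_j,A_j)-x}{t_j}\subset Lq+\Sigma^w.\tag{6}$$

*Proof* Suppose that $x+t_ju_j\in E^w(p_j,A_j)$ and $u_j\to u$ along a subsequence. Choose corresponding weights $\lambda_j$, which we may assume converge to $\lambda$. Definition 3.1 with $v_j=-A_j^{\top}\lambda_j$ shows that $u-Lq$ minimizes $\langle\lambda,\Gamma\rangle$ on $\mathcal K$. This proves the last inclusion.

For the first inclusion, let $\bar u\in\Sigma^s$. Put

$$\psi(u)=\max\{0,|u-\bar u|-1\},\qquad r_j(y)=\frac{y-x}{t_j}-Lq.$$

Choose increasing nonempty compact convex sets $\Delta_j\subset\operatorname{ri}\Delta$ whose union is dense in $\Delta$. Fix

$$\beta>c_0:=\max_{\lambda\in\Delta}|\lambda|\,\bigl(\ell+\sup_j\|A_j\|\bigr).$$

Apply (T1) on $K(p_j)\times\Delta_j$ to the following function of $((y,\lambda),(y',\lambda'))$:

$$\langle\lambda,f_{A_j}(p_j,y,y')\rangle+\beta t_j\bigl[\psi(r_j(y'))-\psi(r_j(y))\bigr]+\langle\lambda-\lambda',\Gamma(r_j(y))-\Gamma(\bar u)\rangle.$$

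Let $(x_j,\lambda_j)$ be the resulting point and put $\omega_j=r_j(x_j)$. Taking $y'=x_j$ shows that

$$\lambda_j\ \text{ maximizes }\ \langle\,\cdot\,,\Gamma(\omega_j)-\Gamma(\bar u)\rangle\ \text{ over }\Delta_j.\tag{7}$$

Taking $\lambda'=\lambda_j$ and using the subdifferential sum rule gives

$$-A_j^{\top}\lambda_j-\beta\zeta_j\in T_{p_j,\lambda_j}(x_j)\quad\text{for some }\zeta_j\in\partial\psi(\omega_j).\tag{8}$$

Testing at a point $y'\in K(p_j)$ with $|y'-x|\le\ell t_j|q_j|$ gives $\beta\psi(\omega_j)\le c_0|\omega_j|+O(1)$. Hence $(\omega_j)$ is bounded.

Let $(\omega,\lambda,\zeta)$ be a cluster point of $(\omega_j,\lambda_j,\zeta_j)$. By (8) and Definition 3.1, $\omega$ minimizes $\langle\lambda,\Gamma\rangle+\beta\langle\zeta,\cdot\rangle$ over $\mathcal K$. Since $\zeta\in\partial\psi(\omega)$,

$$\langle\lambda,\Gamma(\omega)-\Gamma(\bar u)\rangle\le\beta\langle\zeta,\bar u-\omega\rangle\le\beta\bigl(\psi(\bar u)-\psi(\omega)\bigr)\le0.$$

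By (7), the left side is the maximum of $\langle\,\cdot\,,\Gamma(\omega)-\Gamma(\bar u)\rangle$ over $\Delta$. Thus $\Gamma(\omega)\le_C\Gamma(\bar u)$, and so $\omega=\bar u$.

It follows that $\omega_j\to\bar u$ and that $\zeta_j=0$ for large $j$. Since $\lambda_j\in\operatorname{ri}\Delta$, (8) then gives $x_j\in E(p_j,A_j)$. $\square$

**Remark 3.1** Theorems 3.1 and 3.2 need no genericity in $A$. With $X=Y$, $f=y-x$ and $A_j=0$, they give inner and outer estimates for the perturbation map $p\mapsto\min_CK(p)$ outside $\mathcal N$. These are of the type considered in [3, 5], but no differentiability of $K$ is assumed.

The next lemma closes the gap in (6).

**Lemma 3.1** *For each $(p,x)\in\operatorname{gph}K$, one has $\Sigma^s=\Sigma=\Sigma^w$ for almost every $A$.*

*Proof* We may assume that $\mathcal K\ne\{0\}$ and replace $X$ by the span of $\mathcal K$. The intersection $D$ of the cone $\mathcal E$ from Proposition 2.2 with the unit ball is then a convex body. The subspaces $W_A=\{(u,-Au)\mid u\in X\}$ form a chart of the Grassmannian. Hence the conclusion of (T5) holds for $D$ and $W_A$ for almost every $A$.

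Fix such an $A$. Let $\bar u\in\Sigma^w$ have weight $\lambda$, and let $u\in\mathcal K$ satisfy $\Gamma(u)\le_C\Gamma(\bar u)$. Both $(\bar u,g(\bar u))$ and $(u,\Gamma(\bar u)-Au)$ lie in $\mathcal E$. After a common scaling they lie in $D$. They also lie in one translate of $W_A$, which is contained in the supporting hyperplane $\{(u',y)\mid\langle\lambda,y+Au'\rangle=0\}$. Thus $u=\bar u$. $\square$

## 4 Differentiation of the scalarized variational system

Let $\Pi$ be a $k$-dimensional affine subspace of $\operatorname{aff}\Delta$, and put

$$E^\Pi(p,A)=\{x\in K(p)\mid\Lambda(p,A,x)\cap\Pi\ne\emptyset\}.$$

Write $\mathcal A=\mathcal A_0\oplus(e\otimes X)$, where $\mathcal A_0=\{A_0\mid A_0^{\top}e=0\}$. Define the locally Lipschitz map $\pi_p:\mathcal A_0\times\Pi\times X\to\mathcal A$ by

$$\pi_p(A_0,\lambda,w)=A_0+e\otimes\bigl(J(p,\lambda,w)-w-A_0^{\top}\lambda\bigr).$$

A *lift* of $x\in E^\Pi(p,A)$ is a triple $(A_0,\lambda,x-A^{\top}\lambda)$, where $A_0$ is the $\mathcal A_0$-component of $A$ and $\lambda\in\Lambda(p,A,x)\cap\Pi$. The lifts are exactly the points of $\pi_p^{-1}(A)$ with $\lambda\in\Delta$. They form a compact set, and $J(p,\cdot)$ sends each lift of $x$ to $x$.

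A lift is *regular* if $\pi_p$ has a surjective derivative there and the derivative of $J(p,\cdot)$ is injective on its kernel.

**Lemma 4.1**

(a) *For almost every $(p,A)$, the set $E^\Pi(p,A)$ is countably $k$-rectifiable and has finite $\mathcal H^k$-measure.*

(b) *Let $\mathcal F\subset\Omega\times\mathcal A\times X$ be an analytic set. Suppose that, for almost every $p$, its section meets $E^\Pi(p,A)$ in an $\mathcal H^k$-null set for almost every $A$. Then this holds for almost every pair $(p,A)$.*

(c) *Let $\mathcal Z\subset\Omega\times\mathcal A_0\times\Pi\times X$ be null. For almost every $(p,A)$ and $\mathcal H^k$-almost every $x\in E^\Pi(p,A)$, every lift $z$ of $x$ is regular and satisfies $(p,z)\notin\mathcal Z$.*

*Proof* By (T4), $\mathcal H^k(E^\Pi(p,A))<\infty$ for every $p$ and almost every $A$. The mapping $E^\Pi$ is compact-valued and upper semicontinuous. For closed $F\subset X$, the function $\mathcal H^k(E^\Pi(p,A)\cap F)$ is therefore Borel, being the limit of upper semicontinuous premeasures defined by open covers.

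Thus $\mathcal H^k$ restricted to $E^\Pi(p,A)$ is a finite Borel kernel on a set of pairs $(p,A)$ of full measure. Integrating it over these pairs gives a $\sigma$-finite Borel measure. Analytic sets are measurable for its completion, so Fubini's theorem proves (b).

For (c), we may take $\mathcal Z$ to be Borel. The triples $(p,A,x)$ with a lift violating the conclusion form an analytic set. By (b), we may therefore fix a $p$ for which the section of $\mathcal Z$ is null.

By (T4), for almost every $A$, the lifts that lie in this section or at which $\pi_p$ has no surjective derivative form an $\mathcal H^k$-null set. Their image under $J(p,\cdot)$ is also null.

At each remaining lift, the tangent cone of the fibre lies in the $k$-dimensional kernel of the derivative. These lifts therefore form a countably $k$-rectifiable set, for every $(p,A)$. By the area formula, those that are not regular have an $\mathcal H^k$-null image under $J(p,\cdot)$. This proves (c) and the rectifiability in (a). $\square$

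**Lemma 4.2** *Under (H4), $J$ is differentiable almost everywhere on $\Omega\times\operatorname{ri}\Delta\times X$.*

*Proof* Fix $\lambda$. For given $(p,w)$, put $x=J(p,\lambda,w)$ and $v=w-x$. The function

$$p'\mapsto\min_{y\in K(p')}\bigl[\langle\lambda,\varphi((p,x),(p',y))\rangle-\langle v,y-x\rangle\bigr]$$

is finite and convex on $\Omega$, and it vanishes at $p$. Choose a subgradient $p^*$ at $p$. Then

$$\langle p^*,p'-p\rangle+\langle v,x'-x\rangle\le\langle\lambda,\varphi((p,x),(p',x'))\rangle,\qquad\forall(p',x')\in\operatorname{gph}K.$$

Adding two such inequalities and using (H4) shows that $(p,w)\mapsto(p^*+p,x)$ is monotone. By (T3), $J(\cdot,\lambda,\cdot)$ is calm almost everywhere.

Since $J$ is uniformly Lipschitz in $\lambda$, it is jointly calm at these points. The set where $J$ is calm is Borel, so it has full measure. Now apply (T2). $\square$

**Theorem 4.1** *Let $\Pi=\operatorname{aff}\Delta$, and let $x\in E^w(p,A)$ have a regular lift $(A_0,\lambda,w)$ with $\lambda\in\operatorname{ri}\Delta$. Suppose that $J$ is differentiable at $(p,\lambda,w)$, and put $R=\nabla_wJ$ and $Q=\nabla_pJ$ there. Then $E$ and $E^w$ are semidifferentiable at $(p,A,x)$. Their semiderivative in the direction $(q,B)$ is the $(m-1)$-dimensional affine subspace*

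$$\mathcal D(q,B)=\bigl\{u\mid(\mathrm{Id}-R)u+RB^{\top}\lambda-Qq\in R(G+A)^{\top}Y\bigr\}.\tag{9}$$

*Without the differentiability assumption on $J$, the same holds for $E(p,\cdot)$ and $E^w(p,\cdot)$, with the term $Qq$ omitted.*

*Proof* We have $J(p,\lambda',x+v')=x$ for all $(\lambda',v')\in N$. The set $N$ is convex and contains $(\lambda,w-x)$, so the derivative of $J(p,\cdot)$ vanishes on the subspace parallel to $N$. By (3),

$$RU^\perp=\{0\},\qquad\nabla_\lambda J\,\mu=-RG^{\top}\mu\quad\text{for }\mu\in e^\perp.$$

Put $H=R(G+A)^{\top}$. Every $\lambda'\in\Lambda(p,A,x)$ satisfies $(G+A)^{\top}\lambda'\in U^\perp$, and hence $H\lambda'=0$. In particular, $HY=He^\perp$.

With $A_0$ fixed, the derivative of $J-w-A_0^{\top}\lambda$ in the direction $(\mu,u-A^{\top}\mu)$ is $-(\mathrm{Id}-R)u-H\mu$. When this vanishes, the derivative of $J$ in that direction equals $u$. Regularity therefore says that

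(α) the map $(\mu,u)\mapsto(\mathrm{Id}-R)u+H\mu$ sends $e^\perp\times X$ onto $X$;

(β) $H$ is injective on $e^\perp$.

Consequently $\Lambda(p,A,x)=\{\lambda\}$, and (9) is an affine subspace of dimension $m-1$.

For $\lambda'\in\Delta$, the continuous map

$$\Phi(p',A',\lambda',x')=x'-J(p',\lambda',x'-A'^{\top}\lambda')$$

vanishes iff $x'\in K(p')$ and $\lambda'\in\Lambda(p',A',x')$. Its derivative at $(p,A,\lambda,x)$ is

$$\Phi'(q,B,\mu,u)=(\mathrm{Id}-R)u+H\mu+RB^{\top}\lambda-Qq.$$

Let $t_j\downarrow0$ and $(q_j,B_j)\to(q,B)$, and put $(p_j,A_j)=(p,A)+t_j(q_j,B_j)$.

Suppose first that $x+t_ju_j\in E^w(p_j,A_j)$ and $u_j\to u$ along a subsequence. The corresponding weights $\lambda_j$ tend to the unique weight $\lambda$. With $\mu_j=(\lambda_j-\lambda)/t_j$, we get

$$\Phi'(q_j,B_j,\mu_j,u_j)=o(1+|\mu_j|).$$

By (β), the sequence $(\mu_j)$ is bounded. Passing to a limit gives $u\in\mathcal D(q,B)$.

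Conversely, let $\Phi'(q,B,\mu,u)=0$ with $\mu\in e^\perp$, and let $\Psi$ be a linear right inverse of the map in (α). The continuous maps

$$z\mapsto t_j^{-1}\Phi\bigl(p_j,A_j,(\lambda,x)+t_j((\mu,u)+\Psi z)\bigr)$$

converge to the identity, uniformly on the unit ball. By Brouwer's theorem they have zeros $z_j\to0$. The corresponding weights lie in $\operatorname{ri}\Delta$ for large $j$. We thus obtain points $x+t_ju+o(t_j)\in E(p_j,A_j)$.

For the last assertion, keep $p$ fixed throughout. Regularity already includes differentiability of $J(p,\cdot)$. $\square$

## 5 Exact $S$-derivative of the solution mapping

We can now prove the main result.

**Theorem 5.1** *Assume (H1)–(H3). For almost every $(p,A)\in\Omega\times\mathcal A$, the set $E^w(p,A)$ has finite $\mathcal H^{m-1}$-measure, each $E_k=E_k(p,A)$ is countably $k$-rectifiable, and the following statements hold.*

(i) *Let $k\le m-2$. Then $\mathcal H^k$-almost every $x\in E_k$ lies in $E(p,A)\cap M_k(p)$, the mappings $E$ and $E^w$ are semidifferentiable at $(p,A,x)$, and*

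$$D^SE(p,A,x)(q,B)=Lq+\Sigma,\qquad\forall(q,B)\ne(0,0).\tag{10}$$

*Here $L$ is a velocity at $(p,x)$ and $\Sigma$ is the Pareto set of (4). The same conclusions hold for $\mathcal H^{m-1}$-almost every $x\in E_{m-1}\cap M_{m-1}(p)$.*

(ii) *$\mathcal H^{m-1}$-almost every $x\in E_{m-1}$ lies in $E(p,A)$, and $E(p,\cdot)$ is semidifferentiable at $(A,x)$ with semiderivative $B\mapsto\mathcal D(0,B)$. If (H4) holds, then at $\mathcal H^{m-1}$-almost every such $x$ the mappings $E$ and $E^w$ are semidifferentiable at $(p,A,x)$, and*

$$D^SE(p,A,x)(q,B)=\mathcal D(q,B),\qquad\forall(q,B)\ne(0,0).\tag{11}$$

(iii) *Wherever $E$ is semidifferentiable,*

$$D^SE(p,A,x)(0,0)=\operatorname{cl}\bigl(\mathbb R_+(E^w(p,A)-x)\bigr).$$

*Proof* Fix a countable dense family of $k$-dimensional affine subspaces of $\operatorname{aff}\Delta$. A convex set of dimension $m-1-k$ meets one of them, because meeting its relative interior transversally is an open condition. Hence $E_k$ is covered by countably many sets $E^\Pi(p,A)$. The assertions on measure and rectifiability follow from Lemma 4.1(a).

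(i) Let $k\le m-2$, and fix $\Pi$ in this family. For given $(p,\lambda,w)$, form $U$ and $G$ at $x=J(p,\lambda,w)$. As $A_0$ ranges over $\mathcal A_0$, the map

$$\operatorname{pr}_U(G+A_0)^{\top}:e^\perp\to U\tag{12}$$

ranges over all linear maps between these spaces. It therefore has rank $\min\{m-1,\dim U\}$ for almost every $A_0$. The points $(p,A_0,\lambda,w)$ at which this fails form a Borel null set.

By Lemma 4.1(c), for almost every $(p,A)$ the map (12) has this rank at $\mathcal H^k$-almost every $x\in E^\Pi(p,A)$. By (3), its kernel contains all differences of elements of $\Lambda(p,A,x)$. If also $x\in E_k$, it follows that

$$\min\{m-1,\dim U\}\le k\le m-2,$$

so $\dim U\le k$. The sets $M_i(p)$ with $i<k$ are $\mathcal H^k$-null by Theorem 3.1. Thus $\mathcal H^k$-almost every point of $E_k$ lies in $M_k(p)$.

Now let $k\le m-1$, and let $\mathcal F$ be the set of $(p,A,x)$ for which $\Sigma^s\ne\Sigma^w$. Membership in $\mathcal F$ means that there are $u\ne\bar u$ in $\mathcal K$ and $\lambda\in\Lambda(p,A,x)$ with $\langle\lambda,\Gamma(\bar u)\rangle=0$ and $\Gamma(u)\le_C\Gamma(\bar u)$. Hence $\mathcal F$ is analytic.

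For fixed $p$, the measure $\mathcal H^k$ on $M_k(p)$ is $\sigma$-finite and does not depend on $A$. By Lemma 3.1 and Fubini's theorem, the section of $\mathcal F$ meets $M_k(p)$ in an $\mathcal H^k$-null set for almost every $A$.

Combine this with Lemma 4.1(b) and Theorem 3.1. For almost every $(p,A)$ and $\mathcal H^k$-almost every $x\in E_k\cap M_k(p)$, a velocity exists and $\Sigma^s=\Sigma=\Sigma^w$.

At such a point, $0\in\Sigma^w=\Sigma^s$. If $y\in K(p)$ and $f_A(p,x,y)\le_C0$, then $\Gamma(y-x)\le_C0$ by convexity, so $y=x$. Thus $x\in E(p,A)$. All the inclusions in (6) are equalities, which proves semidifferentiability and (10).

(ii) Apply Lemma 4.1(c) with $\Pi=\operatorname{aff}\Delta$. Let $\mathcal Z$ consist of the points whose weight lies on the relative boundary of $\Delta$. Under (H4), add the null set from Lemma 4.2. Then Theorem 4.1 applies.

(iii) Take sequences as in Definition 2.1(i) with $\eta=0$. If $\tau_j\to\infty$ along a subsequence, semidifferentiability shows that $u$ is tangent to $E(p,A)$ at $x$. Otherwise we may assume that $\tau_j\to\tau$ and $x_j\to x'\in E^w(p,A)$, so that $u=\tau(x'-x)$. This proves one inclusion.

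Conversely, let $x'\in E^w(p,A)$ have weight $\lambda$, and form $N$ at $(p,x')$. Choose $(\lambda_j,v_j)\in\operatorname{ri}N$ tending to $(\lambda,-A^{\top}\lambda)$, and put

$$A_j=A-e\otimes(v_j+A^{\top}\lambda_j).$$

Then $A_j\to A$, $-A_j^{\top}\lambda_j=v_j$ and $\lambda_j\in\operatorname{ri}\Delta$. Hence $x'\in E(p,A_j)$. Constant $\tau_j$ give $\mathbb R_+(x'-x)\subset D^SE(p,A,x)(0,0)$, and the latter set is closed. $\square$

The next result shows that, for example for strictly convex criteria, the theorem reaches every part of the solution set.

**Corollary 5.1** *Let $(p,A)$ satisfy the conclusions of Theorem 5.1. Suppose that each $\lambda\in\Delta$ belongs to $\Lambda(p,A,x)$ for exactly one $x$. Then the points at which the conclusions of (i) or (ii) hold are dense in $E^w(p,A)$.*

*Proof* The case $m=1$ is immediate, so let $m\ge2$. We use two facts about topological dimension.

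- An $\mathcal H^r$-null set has dimension at most $r-1$ (Szpilrajn; see [23, Chap. VII]).
- Let $\chi$ be a continuous map between compact metric spaces. If the set of points whose fibre has dimension at least $i$ has dimension at most $r-i$ for $i=0,\dots,r+1$, then the domain has dimension at most $r$ (Vaĭnšteĭn; see [24, Sect. 4.3]).

Let $\chi(\lambda)$ be the solution with weight $\lambda$. This map is continuous, and its fibres are the sets $\Lambda(p,A,x)$. Suppose that an open set $O$ meets $E^w(p,A)$ but contains none of the points in question. Then $\mathcal H^k(E_k\cap O)=0$ for all $k$.

Restrict $\chi$ to a closed $(m-1)$-dimensional ball in $\chi^{-1}(O)$. The points whose fibre has dimension at least $i$ lie in $\bigcup_{k\le m-1-i}(E_k\cap O)$, which has dimension at most $m-2-i$. So the ball has dimension at most $m-2$, a contradiction. $\square$

Formula (11) also passes to any more restrictive notion of solution.

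**Corollary 5.2** *Assume (H1)–(H4), and let $\widetilde E\subset E^w$ be a set-valued mapping with Borel graph. For almost every $(p,A)$ and $\mathcal H^{m-1}$-almost every $x\in\widetilde E(p,A)$,*

$$D^S\widetilde E(p,A,x)(q,B)=\mathcal D(q,B),\qquad\forall(q,B)\ne(0,0).$$

*Proof* The inclusion $\subset$ follows from Theorem 5.1(ii), since the lower strata are $\mathcal H^{m-1}$-null.

For the converse, take $\Pi=\operatorname{aff}\Delta$ and let $\mathcal G$ be the preimage of $\operatorname{gph}\widetilde E$ under

$$(p,A_0,\lambda,w)\mapsto\bigl(p,\pi_p(A_0,\lambda,w),J(p,\lambda,w)\bigr).$$

Add to the null set $\mathcal Z$ used for Theorem 5.1(ii) the points of $\mathcal G$ that are not density points. At a density point, every direction is tangent to $\mathcal G$. The range of the derivative of the displayed map therefore lies in the contingent cone of $\operatorname{gph}\widetilde E$.

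If $\Phi'(q,B,\mu,u)=0$, this derivative sends $(q,B_0,\mu,u-B^{\top}\lambda-A^{\top}\mu)$ to $(q,B,u)$, where $B_0$ is the $\mathcal A_0$-component of $B$. This proves $\supset$. $\square$

**Remark 5.1** Corollary 5.2 covers smooth bifunctions with no convexity or monotonicity. Let $K$ satisfy (H1) and have convex graph. Let $\tilde f$ be continuous and zero on the diagonal, with $\nabla_y\tilde f$ bounded and Lipschitz. Its Pareto solution mapping has Borel graph and is contained in the mapping $E^w$ of $f=\nabla_y\tilde f(p,x,x)(y-x)$.

In the following examples, $C=\mathbb R^m_+$, $e=(1,\dots,1)$ and $f=h(p,y)-h(p,x)$.

**Example 5.1** Let $n=m=2$, $h(y)=(y_2+y_1,\,y_2-y_1)$ and

$$K(p)=\gamma(p)+\{y\mid|y_1|\le2y_2\le2\},$$

where $\gamma$ is bounded and Lipschitz. For small $A$, the vertex $\gamma(p)$ lies in $E_0$. Wherever $\gamma$ is differentiable, (10) gives the nonconvex set

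$$\nabla\gamma(p)q+\{u\mid u_2=|u_1|/2\}.$$

**Example 5.2** Let $n=m=2$ and $h(y)=\frac12|y|^2e$, and let $K$ be the unit disc. For small $A$ with rows $a_1\ne a_2$, the set $E(p,A)$ is the segment $[-a_1,-a_2]$. At its relative interior points $R=\frac12\mathrm{Id}$, and (11) gives the line

$$-B^{\top}\lambda+\mathbb R(a_1-a_2).$$

Here $\Sigma=\mathbb R^2$, so the first-order formula (10) cannot be used on the whole top stratum.

At $A=0$ we have $E_0=\{0\}$ and $\Sigma=\mathbb R^2$, while the derivative in a direction $B\neq0$ is a bounded set. So the exceptional matrices cannot be omitted from Theorem 5.1.

The last example shows that (H4) cannot be dropped from Theorem 5.1(ii), for any $m$.

**Example 5.3** For $p,a\in\mathbb R$ put

$$\sigma(p,a)=a^2+\sum_{j\ge1}j^{-2}4^{-j}\cos(2^ja+4^jp).$$

This function is uniformly Lipschitz in $p$, and $|\partial_a^2\sigma-2|\le\pi^2/6<2$. Its convex conjugate $h_0(p,s)$ in the second variable is therefore Lipschitz in $(p,s)$ for bounded $s$. Let

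$$X=\mathbb R\times e^\perp,\qquad K=[-10,10]\times\{z\mid|z|\le1\},\qquad h(p,(s,z))=h_0(p,s)e+z.$$

Then (H1)–(H3) hold.

Let $A$ be small. A weak solution with $|z|<1$ must have a weight satisfying $\langle\lambda,z'+A(0,z')\rangle=0$ for all $z'\in e^\perp$. This determines $\lambda=\lambda(A)\in\operatorname{ri}\Delta$. Put $a=-\langle\lambda(A),A(1,0)\rangle$. The solutions with $|z|<1$ then form the $(m-1)$-dimensional disc $\{(s(p),z)\mid|z|<1\}\subset E_{m-1}$, where

$$s(p)=\partial_a\sigma(p,a)=2a-\sum_{j\ge1}j^{-2}2^{-j}\sin(2^ja+4^jp).$$

The bounded function $s$ is calm at no point $p_0$. Indeed, take a Schwartz function $\phi$ whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. If $s$ were calm at $p_0$, integrating $s(p)-s(p_0)$ against $4^j\phi(4^j(p-p_0))$ would give $j^{-2}2^{-j}=O(4^{-j})$, which is false. Hence, for every $p$ and every small $A$, the mapping $E$ is semidifferentiable at no point of this disc.

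## 6 Conclusion

Under (H1)–(H3), and for almost every parameter and linear perturbation, we have computed the derivative of the Pareto solution mapping at almost every point of every stratum. Below the top stratum, the first-order linearized problem gives it exactly, even when the data are only Lipschitz in the parameter. On the top stratum it is given by a linear second-order equation, with (H4) needed in general for derivatives in the parameter.

Theorem 5.1 does not decide differentiability at a prescribed parameter or solution. There, Theorems 3.2 and 4.1 give only sufficient conditions. We leave open whether Corollary 5.1 holds for all monotone problems without its uniqueness assumption.
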